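# On the Frequency of the Adaptation Penalty in Kernel Density Estimation at a Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best way to estimate a density at an endpoint of its support depends on its unknown shape there, and letting the data decide has a price. When the smoothness $\beta$ is unknown, the worst-case rate $n^{-\kappa}$, $\kappa=\beta/(2\beta+1)$, deteriorates to $(\log n/n)^{\kappa}$. The worst density changes with $n$, however. We determine how often one and the same density can impose this penalty. Let $\beta$ range over a compact interval, and let a bound on the density and its Hölder constant be known. We give a bandwidth rule for which, at every such density and for all $\lambda\ge C$, the sample sizes $n\le N$ with root mean squared error above $\lambda n^{-\kappa}$ satisfy
$$\sum 1/n\le\left[\log\log N-\kappa^{-1}\log(\lambda/C)\right]_+ .$$
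Except at the largest smoothness in the interval, only the value of $C$ can be improved. Moreover, every estimator has a fixed density at which the sum is at least $(1-o(1))\log\log N$ for every $\lambda$. Finally, we combine any finite list of boundary corrections into one estimator. It matches the best of them at bandwidths of the usual order, up to a prescribed tolerance, outside a set of sample sizes with $\sum1/n=O(\log\log N)$. This order is also optimal.

Keywords: Density estimation; Boundary correction; Adaptive estimation; Lepski's method; Mean squared error.

AMS Subject Classification: Primary: 62G07; Secondary: 62G20, 62C20

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ on $[0,\infty)$, and that we want the endpoint value $\theta=f(0)$. This is the quantity that determines abundance in a line transect survey. The ordinary kernel estimator converges to $\theta/2$, and the main remedies are the following:

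(i) Reflection (Schuster, 1985).

(ii) Boundary kernels and local polynomials (Müller, 1991; Cheng et al., 1997).

(iii) Transformations and pseudo-data (Marron and Ruppert, 1994; Cowling and Hall, 1996).

(iv) Generalized reflection (Zhang et al., 1999; Karunamuni and Alberts, 2005).

Karunamuni and Alberts (2005) compared six corrections and found that the ranking changes with the shape of $f$ near zero. They noted that no known correction is best for all shapes, and suggested choosing between corrections according to the shape expected. This raises the question of whether the data can make the choice at no cost.

The standard answer is no. If $f$ has known smoothness $\beta$, the best root mean squared error is of order $n^{-\kappa}$, where $\kappa=\beta/(2\beta+1)$. If $\beta$ is unknown, a factor $(\log n)^\kappa$ is lost. Lepski (1990) discovered this in white noise; see also Brown and Low (1996), Lepski and Spokoiny (1997) and, for densities, Butucea (2000). The logarithm remains in the recent adaptive bounds at boundary points of Bertin and Klutchnikoff (2026). It can be avoided by averaging the loss over a large enough neighbourhood (Cai and Low, 2005), but then the target is no longer $f(0)$.

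These lower bounds use a new density for each $n$. They do not say whether a given density is penalized at all sample sizes or at very few. Bounds that are not uniform in $f$ are a poor substitute, since every density can be a point of superefficiency (Brown et al., 1997). We therefore keep the supremum over $f$, but take it after counting the bad sample sizes. Let
$$H_N(\lambda)=\sum_{n\le N}\frac1n\, I\left[\text{the root mean squared error at } f \text{ exceeds } \lambda n^{-\kappa}\right].$$
The weights $1/n$ count all doublings of the sample size equally. All the integers up to $N$ have total weight about $\log N$, and the primes have weight about $\log\log N$.

Our main result concerns Hölder classes with $\beta$ in a compact interval and a known bound on the radius. For a boundary kernel estimator with a suitable data-driven bandwidth,
$$H_N(\lambda)\le\left[\log\log N-\kappa^{-1}\log(\lambda/C)\right]_+\qquad(N\ge3,\ \lambda\ge C), \tag{1.1}$$
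uniformly in $\beta$ and $f$. At $\lambda=C(\log N)^\kappa$ this is the classical adaptive rate. At $\lambda=C$ it says that the rate for known smoothness holds outside a set as thin, in harmonic sum, as the primes. For $\beta$ below the top of the interval we prove a lower bound of the same form, which is produced by a single small bump in $f$. Thus all the penalties that a density can impose up to $N$, taken together, amount to no more than those of one bump. We also show that the leading term $\log\log N$ is unavoidable for a fixed density, and we use the estimator to choose among arbitrary boundary corrections.

Section 2 gives the method and the results, Section 3 discusses examples, and Section 4 contains closing remarks. The proofs are in the Appendix.

## 2 Methodology and Main Results

### 2.1 Preliminaries

Fix $0<\beta_-<\beta_+<\infty$ and $L\ge1$. For $\beta\in[\beta_-,\beta_+]$, let $\Sigma(\beta,L)$ be the class of densities $f$ on $[0,\infty)$ such that, for some polynomial $P$ of degree less than $\beta$,
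$$f(x)\le L\quad\text{and}\quad|f(x)-P(x)|\le Lx^\beta,\qquad 0\le x\le1 .$$
An estimator is a sequence $T=(T_n)$ of statistics $T_n(X_1,\dots,X_n)$. Put
$$R(T_n,f)=\{\mathrm E_f(T_n-f(0))^2\}^{1/2},\qquad Q_n=n^{\kappa}R(T_n,f),$$
$$H_N(\lambda;T,f,\beta)=\sum_{n\le N}n^{-1}I[Q_n>\lambda].$$
We call $\sum_{n\in S}1/n$ the *weight* of a set $S$ of integers.

Let $K$ be a bounded kernel supported on $[0,1]$, with $\int K=1$ and $\int x^iK(x)dx=0$ for all integers $1\le i<\beta_+$. For $n\ge100$, write $t=\log n$ and $J=\lfloor t-2\log t\rfloor$. For $1\le j\le J$, define
$$h_j=e^{-j},\qquad Y_j=\frac1{nh_j}\sum_{i=1}^nK\left(\frac{X_i}{h_j}\right),\qquad\sigma_j=(nh_j)^{-1/2}. \tag{2.1}$$

### 2.2 Selection of the Bandwidth

Let $w_n>0$ be a threshold. We call $z\in\{1,\dots,J\}$ *acceptable* if
$$|Y_i-Y_z|\le w_n\,\sigma_i\sqrt{1+i-z}\qquad\text{for } z\le i\le J, \tag{2.2}$$
$$|Y_i-Y_z|\le w_n\,\sigma_z^{\,i/z}\qquad\text{for } 1\le i<z. \tag{2.3}$$
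Let $\hat z$ be the smallest acceptable index, with $\hat z=J$ if there is none.

Condition (2.2) is Lepski's comparison with smaller bandwidths. Thresholds that grow with the logarithm of a bandwidth ratio occur in Lepski et al. (1997). Here the ratio is taken to the candidate $h_z$ rather than to the largest bandwidth.

Condition (2.3) compares the candidate with *larger* bandwidths. The bandwidth $h_z$ suits the smoothness $\beta_z$ defined by $h_z^{\beta_z}=\sigma_z$, and $\sigma_z^{i/z}=h_i^{\beta_z}$. So (2.3) rejects $h_z$ when the coarse scales have already shown that $f$ is less smooth than $\beta_z$. Inference from coarse to fine scales is familiar under self-similarity assumptions (Picard and Tribouley, 2000; Giné and Nickl, 2010). We make no such assumption. The inference is allowed to fail, and we count the failures, in the spirit of mistake bounds in online learning (Littlestone, 1988).

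### 2.3 The Proposed Estimator

Our estimator is
$$\hat\theta_n=\max(Y_{\hat z},0), \tag{2.4}$$
with $\hat\theta_n=0$ for $n<100$. It does not depend on $\beta$, $\lambda$ or $N$.

**Theorem 2.1.** *There is a constant $w_0$, depending only on $K$, $\beta_\pm$ and $L$, with the following property. Suppose that $w_0\le w_n\le\bar w$ for all $n$. Then there is a constant $C_0$, depending only on $K$, $\beta_\pm$, $L$ and $\bar w$, such that*
$$H_N(\lambda;\hat\theta,f,\beta)\le\left[\log\log N-\kappa^{-1}\log(\lambda/C_0)\right]_+ \tag{2.5}$$
*for all $\beta\in[\beta_-,\beta_+]$, $f\in\Sigma(\beta,L)$, $N\ge3$ and $\lambda\ge C_0$.*

**Corollary 2.1.** *(a) Under the conditions of Theorem 2.1, $Q_n\le C_0(\log n)^\kappa$ for all $n\ge3$. For each $p>0$, uniformly in $\beta$, $f$ and $N\ge3$,*
$$\sum_{n\le N}Q_n^p/n\le C_p(\log N)^{\max(1,\,p\kappa)} .$$

*(b) Given any sequence $\lambda_n\to\infty$, the thresholds $w_n$ can be chosen without knowledge of $L$ so that, for all $L$, all $\beta\in[\beta_-,\beta_+]$ and all $f\in\Sigma(\beta,L)$,*
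$$\sum_{n\le N}n^{-1}I[Q_n>\lambda_n]\le(1+o(1))\log\log N .$$

### 2.4 Optimality

Let $f_0$ be the uniform density on $[0,2]$. It belongs to every class $\Sigma(\beta,1)$.

**Theorem 2.2.** *Let $T$ be any estimator.*

*(a) Let $\beta_-\le\beta<\beta'\le\beta_+$, and suppose that $H_N(\lambda';T,f_0,\beta')=o(\log N/\log\log N)$ for some $\lambda'$. Then there is a constant $C$ such that, for every large $N$, some $f\in\Sigma(\beta,1)$ satisfies*
$$H_N(\lambda;T,f,\beta)\ge\log\log N-\kappa^{-1}\log(C\lambda)\qquad\text{for all }\lambda\ge1 .$$

*(b) With no condition on $T$, there are $\beta\in[\beta_-,\beta_+]$ and a single $f\in\Sigma(\beta,1)$ such that*
$$\liminf_{N\to\infty}\frac{H_N(\lambda;T,f,\beta)}{\log\log N}\ge1\qquad\text{for all }\lambda>0 .$$

Any estimator that obeys a bound of the form (2.5) satisfies the hypothesis of (a) with $\beta'=\beta_+$. Hence, for each $\beta<\beta_+$, (2.5) is sharp up to an additive constant at all levels $\lambda\ge C_0$ at once.

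Taking $\lambda$ of order $(\log N)^\kappa$ in (a) gives $\sum_{n\le N}Q_n^p/n\ge c(\log N)^{p\kappa}$ for some $c>0$. So, for $\beta<\beta_+$, an estimator satisfying the hypothesis of (a) can keep the average $(\log N)^{-1}\sum_{n\le N}Q_n^p/n$ bounded over $\Sigma(\beta,L)$ if and only if $p\le2+1/\beta$.

### 2.5 Combining Boundary Corrections

Consider $k_0$ methods, where method $k$ gives a statistic $T^k_{n,h}$ for each sample size $n$ and bandwidth $h>0$. They may be nonlinear, and may include any of those in Section 1. For $0<\varepsilon\le1$, define
$$c(f,\beta)=\min_{k}\ \inf_{\varepsilon\le y\le1/\varepsilon}\ \limsup_{n\to\infty}\ \sup_{h}\ n^\kappa R(T^k_{n,h},f),$$
where the supremum is over $y\le hn^{1/(2\beta+1)}\le(1+\varepsilon)y$. This is the risk constant of an oracle who knows $f$, picks the best method, and sets its bandwidth constant in $[\varepsilon,1/\varepsilon]$ to within a factor $1+\varepsilon$.

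**Theorem 2.3.** *Given the methods, $\varepsilon$, $\beta_\pm$ and $L$, there are a non-negative estimator $T^*$ and a constant $C$ with the following properties. The estimator satisfies (2.5) with a larger $C_0$. For every $\beta\in[\beta_-,\beta_+]$ and every $f\in\Sigma(\beta,L)$ with $c(f,\beta)<\infty$,*
$$H_N\big((1+\varepsilon)c(f,\beta)+\varepsilon;\,T^*,f,\beta\big)\le C\log\log N\qquad\text{for all large }N. \tag{2.6}$$

If the list contains the kernel estimator with kernel $K$, then $c(f,\beta)$ is always finite. In that case Theorem 2.2(b) shows that no estimator achieves $o(\log\log N)$ in (2.6) for all $\beta$ and $f$.

The estimator $T^*$ is defined in the Appendix. It tries each method on small subsamples and scores the results against (2.4). The use of smaller samples to estimate a mean squared error goes back at least to Hall (1990).

## 3 Examples and Discussion

The four test densities of Karunamuni and Alberts (2005) are $x^2e^{-x}/2$, $2/\{\pi(1+x^2)\}$, $\frac54(1+15x)e^{-5x}$ and $5e^{-5x}$. Each is smooth, with $f^{(2)}(0)\ne0$. Take $\beta=\beta_+=2$, $L$ large enough, and their endpoint kernel, which in our notation is $K(x)=12(1-x)(\frac12-x)$. For such densities the penalty never occurs:
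$$\sup_n\, n^{2/5}R(\hat\theta_n,f)<\infty . \tag{3.1}$$
This is proved in the Appendix.

The following informal account explains where (2.5) comes from. Add to a flat density a bump of width $h$ and height $h^\beta$, and put $n_1=h^{-(2\beta+1)}$. The bump begins to matter at sample size $n_1$. An estimator that converges fast at the flat density cannot react to it until about $n_1\log n_1$. The sample sizes in between have weight $\log\log n_1$.

Once the bump has been seen, condition (2.3) remembers it. This fixes the exponent the estimator is prepared to believe to within about $1/\log n_1$. A second bump, which begins to matter at $n_2$, is therefore noticed by sample size $n_2\log n_2/\log n_1$. It costs weight $\log\log n_2-\log\log n_1$, and the costs telescope. Lemma A.2 shows that no arrangement of the biases, whatever their sizes and signs, can do essentially more harm.

## 4 Final Remarks

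No estimator keeps up with the best boundary correction at every density and all large sample sizes, even to within a constant factor. On the classes considered here, the set on which it must fail has weight $\log\log N$ to first order, and a simple bandwidth rule attains this. An estimator that is within a prescribed tolerance of the best correction in a given list exists outside a set whose weight has the same order.

The results concern the mean squared error at the endpoint. The exceptional set depends on $f$, so they do not certify any particular sample size. We have not optimized $w_0$ or $C_0$, and we make no claim about performance in small samples. The best constant $C$ in (2.6) remains open.

## A Appendix

Fix $\beta\in[\beta_-,\beta_+]$ and $f\in\Sigma(\beta,L)$. Unless stated otherwise, constants depend only on $K$, $\beta_\pm$, $L$ and $\bar w$, and $n\ge n_0$ for such a constant $n_0$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Put
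$$b_j=\int_0^1K(x)f(h_jx)dx-\theta,\qquad\xi_j=\frac{Y_j-\theta-b_j}{\sigma_j},\qquad m=\left\lceil\frac{t}{2\beta+1}\right\rceil,\qquad\hat\sigma=\sigma_{\hat z}.$$
The bias $b_j$ is defined for all $j\ge1$ and does not depend on $n$. We take $n_0$ so large that $m\le J$. With $A=L\sup|K|$, the moment conditions on $K$ and the definition of $m$ give
$$|b_j|\le Ae^{-\beta j},\qquad e^{-\beta m}\le n^{-\kappa}\le\sigma_m\le e^{1/2}n^{-\kappa}. \tag{A.1}$$

For a unit vector $v\in\mathbb R^J$, we have $\sum_jv_j\xi_j=n^{-1/2}\sum_i\{\psi(X_i)-\mathrm E\psi(X_i)\}$, where $\psi(x)=\sum_jv_je^{j/2}K(e^jx)$. Moreover,
$$\mathrm E\psi^2(X_1)\le L\sup K^2\sum_{i,j}|v_iv_j|e^{-|i-j|/2}\le5L\sup K^2,\qquad|\psi|\le3\sup|K|\,\sqrt n/t .$$
By Bernstein's inequality there is a $V$, depending only on $K$ and $L$, such that
$$\mathrm P\Big(\Big|\sum_jv_j\xi_j\Big|\ge y\Big)\le2\exp\Big\{-\frac{y^2}{V(1+y/t)}\Big\},\qquad y>0. \tag{A.2}$$
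In particular, each moment of $\xi_j$ is bounded by a constant.

Let $B=3\bar w$. We call an index $z=m-u\ge1$, with $u\ge1$, *masked at $n$* if
$$\begin{aligned}|b_i-b_z|&\le B\sigma_i\sqrt u&&\text{for } z\le i\le m,\\ |b_i-b_z|&\le B\max(\sigma_z^{i/z},\sigma_z\sqrt u)&&\text{for } 1\le i<z.\end{aligned} \tag{A.3}$$
This property is not random.

**Lemma A.1.** *Let $q=2\beta_++4$. For a suitable $w_0$ and all $u\ge1$,*
$$\mathrm P(\hat z\ge m+u)\le Ce^{-qu},\qquad\mathrm P(\hat z=m-u)\le Ce^{-qu}\ \text{ if } m-u \text{ is not masked}. \tag{A.4}$$
*Consequently, with $\max\emptyset=0$,*
$$\|\hat\sigma\|_4+\|\hat\sigma(1+\xi_{\hat z}^2)\|_2\le Cn^{-\kappa}, \tag{A.5}$$
$$Q_n\le C+n^\kappa\max\{|b_z|:z\text{ is masked at }n\}. \tag{A.6}$$

*Proof.* Let $\gamma$ be a large constant depending on $V$ and $q$, and put $w_0=2A+2\gamma$. We use (A.2) only with $y\le\gamma\sqrt{2t}$. This is at most $t$ for $n\ge n_0$, so the bound is at most $2e^{-y^2/(2V)}$.

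Call $z\in[m,J]$ calm if $|\xi_i|\le\gamma\sqrt{1+|i-z|}$ for all $i\le J$. A calm index is acceptable. Indeed, $e^{-\beta z}\le\sigma_z\le1$, so for $i\ge z$,
$$|Y_i-Y_z|\le2A\sigma_z+\gamma\sigma_z+\gamma\sigma_i\sqrt{1+i-z}\le w_0\sigma_i\sqrt{1+i-z}.$$
For $i<z$ we have $e^{-\beta i}\le\sigma_z^{i/z}$ and $\sigma_i\sqrt{1+z-i}\le\sigma_z\le\sigma_z^{i/z}$, which give (2.3).

If $\hat z\ge m+u$, then no index in the block $\{m,\dots,m+u-1\}$ is calm. Let $\mathcal I$ be the set of indices within distance $u$ of the block, so that $|\mathcal I|\le3u$. There are two possibilities.

In the first, some $i$ at distance $r>u$ from the block has $|\xi_i|>\gamma\sqrt r$. In the second, each $z$ in the block has an $i\in\mathcal I$ with $1+|i-z|<\xi_i^2/\gamma^2$. One $i$ serves at most $2\xi_i^2/\gamma^2$ values of $z$, so then $\sum_{\mathcal I}\xi_i^2\ge\gamma^2u/2$. The unit sphere of $\mathbb R^{\mathcal I}$ has a $\frac12$-net with at most $5^{3u}$ points, and some $v$ in this net has $\sum v_i\xi_i\ge\gamma\sqrt{u/8}$. Therefore, for large $\gamma$,
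$$\mathrm P(\hat z\ge m+u)\le4\sum_{r>u}e^{-\gamma^2r/(2V)}+2\cdot5^{3u}e^{-\gamma^2u/(16V)}\le Ce^{-qu}.$$

Next let $z=m-u$. The event that $|\xi_i|\le\gamma\sqrt{u+m-i}$ for all $i\le m$ fails with probability at most $Ce^{-qu}$. On this event,
$$\sigma_i|\xi_i|\le\gamma\,\sigma_{\max(i,z)}\sqrt{2u}\qquad\text{for all } i\le m.$$
If also $\hat z=z$, then $z$ is acceptable, and (2.2) and (2.3) imply (A.3), because $2\gamma\le\bar w$. This proves (A.4).

Since $\sigma_z=\sigma_me^{(z-m)/2}$ and $q>2$, (A.4) gives the bound on $\|\hat\sigma\|_4$. It also gives
$$\|\hat\sigma(1+\xi_{\hat z}^2)\|_2\le\sum_z\sigma_z\|1+\xi_z^2\|_4\,\mathrm P(\hat z=z)^{1/4}\le Cn^{-\kappa}.$$
Finally, $|\hat\theta_n-\theta|\le|b_{\hat z}|+\hat\sigma|\xi_{\hat z}|$. On $\{\hat z\ge m\}$ we have $|b_{\hat z}|\le An^{-\kappa}$. The unmasked indices below $m$ contribute at most $Cn^{-\kappa}\sum_ue^{\beta u-qu/2}\le Cn^{-\kappa}$ to $\|b_{\hat z}\|_2$. This proves (A.6). ∎

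The next lemma is the main step. It is a deterministic statement about any sequence with $|b_j|\le Ae^{-\beta j}$.

**Lemma A.2.** *For $\lambda>0$ and $U\ge1$, let $\mathcal E(\lambda,U)$ be the set of $n\in[n_0,N]$ at which some masked $z$ has $|b_z|\ge\lambda n^{-\kappa}$ and $m-z\ge U$. Put $\ell=\kappa^{-1}\log\lambda$.*

*(a) There is a constant $C_4$ such that, if $\ell\ge C_4$, the weight of $\mathcal E(\lambda,1)$ is at most $[\log\log N-\ell+C_4]_+$.*

*(b) For each $\lambda>0$ there are constants $U$ and $C_\lambda$, depending also on $\lambda$, such that the weight of $\mathcal E(\lambda,U)$ is at most $C_\lambda\log\log N$.*

*Proof.* Let $\Delta_j=b_j-b_{j+1}$. We consider only indices $j\ge1$ with $\Delta_j\ne0$. Define $d_j\ge0$ and $\tau_j\ge1$ by
$$|\Delta_j|=2Ae^{-\beta j-d_j},\qquad\tau_j=(2\beta+1)j+2d_j .$$
Then $|\Delta_j|/\sigma_j=2Ae^{(t-\tau_j)/2}$. Thus $\tau_j$ is the value of $\log n$ at which $\Delta_j$ emerges from the noise. In Steps 1–3, $z=m-u$ is masked at $n$.

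*Step 1.* There is a constant $C_1\ge0$ such that
$$t\le\tau_j+\log u+C_1\qquad\text{for all } j\ge z. \tag{A.7}$$
For $z\le j<m$, this follows from $|\Delta_j|\le3B\sigma_j\sqrt u$, a consequence of (A.3). For $j\ge m$, it holds because $\tau_j\ge t$.

*Step 2.* We claim that
$$t>\tau_j+\log u+C_1\quad\text{implies}\quad u\le Ct(1+d_j)^2/\tau_j. \tag{A.8}$$
By Step 1, $j<z$. Hence (A.3) gives $|\Delta_j|\le2B\max(\sigma_z^{j/z},\sigma_z\sqrt u)$.

Suppose that the first term is the larger. Taking logarithms gives
$$j\,\frac{t-(2\beta+1)z}{2z}\le d_j+C .$$
Since $t-(2\beta+1)z\ge u-1$ and $j<z\le t$, we obtain $u\le Ct(1+d_j)/j$.

Suppose that the second term is the larger. We have $\sigma_z\sqrt u\le Cn^{-\kappa}e^{-u/4}$. Also $|\Delta_j|\ge2An^{-\kappa}e^{-d_j}$, because $j<t/(2\beta+1)$. So $u\le4d_j+C$, and again $u\le Ct(1+d_j)/j$.

In both cases (A.8) follows from $\tau_j\le Cj(1+d_j)$.

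*Step 3.* Let $\delta=2/(4\beta+1)$. There is a constant $C_2$, independent of $\lambda$, such that $|b_z|\ge\lambda n^{-\kappa}$ implies
$$t\ge\tau_j+\delta d_j+\ell-C_2\qquad\text{for some } j\ge z. \tag{A.9}$$
Suppose not, and put $x=(t-\ell+C_2)/(2\beta+1)$. Since $(2\beta+1)/(2+\delta)=\beta+\frac14$, every $j\ge z$ then has $d_j>(\beta+\frac14)(x-j)$. Using this for $j<x$, and $d_j\ge0$ for $j\ge x$, we find
$$|b_z|\le\sum_{j\ge z}|\Delta_j|\le2Ae^{-\beta x}\Big\{\sum_{j<x}e^{-(x-j)/4}+\sum_{j\ge x}e^{-\beta(j-x)}\Big\}\le Ce^{-\kappa C_2}\lambda n^{-\kappa}.$$
This is a contradiction when $C_2$ is large.

*Step 4.* Assume that $\mathcal E=\mathcal E(\lambda,U)$ is not empty. For each $n\in\mathcal E$, fix an index $z$ as in the definition of $\mathcal E$, put $u(n)=m-z$, and fix an index $j(n)\ge z$ satisfying (A.9).

We remove groups $S_1,S_2,\dots$ from $\mathcal E$ in turn. At stage $k$, choose among the remaining $n$ one that minimizes $\tau_{j(n)}+\delta d_{j(n)}$. Denote its values $\tau_{j(n)}$ and $d_{j(n)}$ by $\tau^{(k)}$ and $d^{(k)}$. Let $S_k$ consist of all remaining $n$ with
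$$\log n\le\tau^{(k)}+\log u(n)+C_1 .$$
By (A.7), $S_k$ contains the chosen element. So the process ends after a finite number $\nu\ge1$ of stages. By (A.9) and minimality,
$$\tau^{(k)}+\delta d^{(k)}+\ell-C_2\le\log n\le\tau^{(k)}+\log u(n)+C_1,\qquad n\in S_k. \tag{A.10}$$

Put $\tau^{(0)}=1$ and $d^{(0)}=0$. Every $n\in S_k$ satisfies
$$u(n)\le C(\log n)(1+d^{(k-1)})^2/\tau^{(k-1)}.$$
For $k=1$ this holds because $u(n)\le\log n$. For $k\ge2$ it is (A.8), because $n$ was not removed at stage $k-1$. Also $\log u(n)\le\frac12\log n$, so (A.10) gives $\log n\le C\tau^{(k)}$. Hence
$$\log u(n)\le x_k:=\log\frac{\tau^{(k)}}{\tau^{(k-1)}}+2\log(1+d^{(k-1)})+C_3,\qquad n\in S_k. \tag{A.11}$$

The logarithms of the members of $S_k$ therefore lie in an interval of length
$$x_k-\delta d^{(k)}-\ell+C_1+C_2\ \ge0. \tag{A.12}$$
The weight of $S_k$ is at most this length plus one. On summing over $k$, the ratios in (A.11) telescope, and $2\log(1+d)-\delta d$ is bounded above for $d\ge0$. Thus, for a constant $C_4\ge C_2$,
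$$\sum_{n\in\mathcal E}\frac1n\le\log\tau^{(\nu)}+\nu(C_4-\ell). \tag{A.13}$$
By (A.10), $\tau^{(\nu)}\le\log N+C_2-\ell$. Part (a) follows, since $\nu\ge1$.

For (b), note that $x_k\ge\log U$ by (A.11), and $x_k\ge\delta d^{(k)}+\ell-C_1-C_2$ by (A.12). Average these two inequalities and sum over $k$. Since $2\log(1+d)-\delta d/2$ is bounded above,
$$\nu\left\{\tfrac12(\log U+\ell)-C\right\}\le\log\tau^{(\nu)}.$$
For large $U$ this gives $\nu\le\log\tau^{(\nu)}$, and (A.13) proves (b). ∎

**Proof of Theorem 2.1.** For $n<n_0$, $Q_n$ is bounded by a constant, and we take $C_0$ larger than it. We also take $C_0\ge2e^{C_4/2}$ and at least twice the constant in (A.6). Then $Q_n>\lambda\ge C_0$ and $n\le N$ imply $n\in\mathcal E(\lambda/2,1)$. Since $\kappa<\frac12$, we have
$$\kappa^{-1}\log(\lambda/2)-C_4\ge\kappa^{-1}\log(\lambda/C_0)\ge0.$$
Lemma A.2(a) now gives (2.5). ∎

**Proof of Corollary 2.1.** (a) Put $\lambda^*=C_0(\log N)^\kappa$. The right side of (2.5) equals $\kappa^{-1}[\log(\lambda^*/\lambda)]_+$. It vanishes at $\lambda=\lambda^*$, which proves the first claim. For the second,
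$$\sum_{n\le N}\frac{Q_n^p}n=\int_0^\infty p\lambda^{p-1}H_N(\lambda)d\lambda\le C_0^p(1+\log N)+\frac{(\lambda^*)^p}{p\kappa}.$$

(b) It suffices to consider integer $L$. Let $w^{(k)}$ be the largest value of $w_0$ for $L=1,\dots,k$. Let $C^{(k)}$ be the largest value of $C_0$ for these $L$ and $\bar w=w^{(k)}$. Choose $k_n\uparrow\infty$ so slowly that $C^{(k_N)}\le\inf\{\lambda_n:n\ge\log\log N\}$ for large $N$, and put $w_n=w^{(k_n)}$.

For fixed $L$ and large $N$, we have $w_0\le w_n\le w^{(k_N)}$ whenever $\log\log N\le n\le N$. Since $\hat\theta_n$ involves only the $n$th threshold, Theorem 2.1 bounds the contribution of these $n$ by $\log\log N$. The smaller $n$ contribute at most $1+\log\log\log N$. ∎

**Proof of (3.1).** Here $\int x^2K(x)dx=-1/10$, so $b_j=-f^{(2)}(0)e^{-2j}/20+o(e^{-2j})$. Hence $d_j$ is bounded for $j\ge j_0$, say. Let $z=m-u$ be masked. By (A.7),
$$t\le5\max(z,j_0)+\log u+C_f,$$
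where $C_f$ depends on $f$. For large $n$ this forces $z\ge j_0$. Then $5(u-1)\le t-5z\le\log u+C_f$, so $u$ is bounded. Now (A.1) and (A.6) give (3.1). ∎

For the lower bounds, fix a smooth function $\phi$ on $[0,\infty)$ with $I_{[0,1/2]}\le\phi\le I_{[0,1]}$, and let $a=2^{-2-\beta_+}$. To *add a $(\beta,s)$-bump* to a density means to add
$$ah^\beta\Big\{\phi(x/h)-h\Big(\int\phi\Big)I_{(1,2]}(x)\Big\},\qquad h=e^{-s/(2\beta+1)}\le\tfrac12 .$$
This raises the value at zero by $ae^{-\kappa s}$.

Suppose that we add to $f_0$ finitely or infinitely many bumps whose exponents are all at least $\beta$, and that $h^{\beta_-}$ at least halves from each bump to the next. The result $f$ is a density, with $f\le1$ on $[0,1]$ and $f\ge\frac14$ on $[0,2]$. Also $|f(x)-f(0)|\le2a(2x)^\beta\le x^\beta$ on $[0,1]$. So $f\in\Sigma(\beta,1)$.

The next lemma applies the constrained risk argument of Brown and Low (1996) to a whole range of sample sizes.

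**Lemma A.3.** *Let $g$ be a density with $g\ge\frac14$ on $[0,2]$, and let $\tilde g$ be obtained by adding a $(\beta,s)$-bump. Let $\kappa'>\kappa$, $\omega=(\kappa'-\kappa)s$ and $\mu\ge1$, with $\mu e^{-\omega/2}\le a/2$. Consider the integers $e^s<n\le\omega e^s$. Suppose that those with $R(T_n,g)>\mu n^{-\kappa'}$ have weight at most $1$. Then, for each $\lambda\ge1$, those with $R(T_n,\tilde g)>\lambda n^{-\kappa}$ have weight at least*
$$\log\omega-\kappa^{-1}\log(2\lambda/a)-2 .$$

*Proof.* We have $\int(\tilde g-g)^2/g\le8a^2h^{2\beta+1}\le e^{-s}$. So, for $n\le\omega e^s$, the likelihood ratio of the samples has second moment at most $e^\omega$ under $g$. If also $n>e^s$ and $R(T_n,g)\le\mu n^{-\kappa'}$, the Cauchy–Schwarz inequality gives
$$\mathrm E_{\tilde g}|T_n-g(0)|\le e^{\omega/2}\mu e^{-\kappa's}=\mu e^{-\omega/2}e^{-\kappa s}\le\tfrac a2e^{-\kappa s}.$$
Hence $R(T_n,\tilde g)\ge\frac a2e^{-\kappa s}$. This exceeds $\lambda n^{-\kappa}$ once $\log n>s+\kappa^{-1}\log(2\lambda/a)$. Finally, for $x\ge0$ the integers with $x<\log n\le y$ have weight at least $y-x-1$. ∎

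**Proof of Theorem 2.2.** (a) We may assume that $\lambda'\ge1$. Let $\kappa'=\beta'/(2\beta'+1)$. For large $N$, the interval $(\frac12\log N,\log N]$ contains at least $\log N/(3\log\log N)$ disjoint intervals of length $\log\log N$. By hypothesis there is one, say $(s,s+\log\log N]$, such that the $n$ with $\log n$ in it and $R(T_n,f_0)>\lambda'n^{-\kappa'}$ have weight at most $1$. Apply Lemma A.3 with $g=f_0$ and $\mu=\lambda'$. The claim follows because $\frac12(\kappa'-\kappa)\log N\le\omega\le\log N$.

(b) Let $\rho$ be a large constant depending on $\beta_\pm$. Put
$$\rho_k=\rho+k,\qquad\mu_k=\log\rho_k,\qquad t_0=\rho,\qquad t_k=\rho_kt_{k-1},$$
and let $W_k=\{n:t_k/2<\log n\le t_k\}$. These sets are disjoint. Starting from $f_0$ and $\beta_0=\beta_+$, we construct densities $f_k$ and exponents $\beta_k$. Write $\kappa_k=\beta_k/(2\beta_k+1)$.

At stage $k$, consider the $n\in W_k$ with $R(T_n,f_{k-1})>\mu_kn^{-\kappa_{k-1}}$. If they have weight at least $\log\rho_k$, put $f_k=f_{k-1}$ and $\beta_k=\beta_{k-1}$.

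Otherwise, note that $(t_k/2,t_k]$ contains at least $\log\rho_k$ disjoint intervals of length $\log\rho_k$. In one of them, say $(s,s+\log\rho_k]$, these $n$ have weight at most $1$. Put $\beta_k=\beta_{k-1}-1/t_{k-1}$, and obtain $f_k$ by adding a $(\beta_k,s)$-bump to $f_{k-1}$. Here $\omega=(\kappa_{k-1}-\kappa_k)s$ satisfies
$$\frac{\rho_k}{2(2\beta_++1)^2}\le\omega\le\rho_k .$$
So, for large $\rho$, Lemma A.3 applies with $\mu=\lambda=\mu_k$.

In either case, as $k\to\infty$,
$$\sum_{n\in W_k}n^{-1}I\left[R(T_n,f_k)>\mu_kn^{-\kappa_k}\right]\ge(1-o(1))\log\rho_k. \tag{A.14}$$

Let $\beta=\lim\beta_k$ and $f=\lim f_k$. We have $0\le\beta_k-\beta\le2/t_k$, so $\beta\ge\beta_-$ for large $\rho$. A bump added at stage $k$ has width between $e^{-t_k}$ and $e^{-t_k/(4\beta_++2)}$. Therefore, for large $\rho$, the halving condition holds and $f\in\Sigma(\beta,1)$. For the same reason, the bumps added after stage $k$ have total height at most $e^{-2t_k}$.

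For $n\in W_k$ it follows that $|f(0)-f_k(0)|\le n^{-2}$ and $f\ge(1-4n^{-2})f_k$. Hence
$$R(T_n,f)\ge\tfrac12R(T_n,f_k)-n^{-2}.$$
Also $n^{-\kappa_k}\ge e^{-2}n^{-\kappa}$ for $n\in W_k$. So every $n$ counted in (A.14) has $n^\kappa R(T_n,f)\ge\mu_k/(2e^2)-1$, which exceeds any fixed $\lambda$ for large $k$.

For $t_k\le\log N<t_{k+1}$, summing (A.14) over the first $k$ stages gives
$$H_N(\lambda;T,f,\beta)\ge(1-o(1))\log t_k .$$
Since $\log t_{k+1}/\log t_k\to1$, this proves (b). ∎

One more lemma is needed for Theorem 2.3. From here on we take $w_n=w_0$.

**Lemma A.4.** *For each $\eta>0$ there are constants $\Gamma$ and $C_\eta$, depending also on $\eta$, such that*
$$\big\|(|\hat\theta_n-\theta|-\Gamma\hat\sigma)_+\big\|_2\le\eta n^{-\kappa} \tag{A.15}$$
*for all $n\in[n_0,N]$ outside a set of weight at most $C_\eta\log\log N$.*

*Proof.* Take $U$ from Lemma A.2(b) with $\lambda=\eta/3$. Increasing $U$ only shrinks $\mathcal E(\eta/3,U)$. For $n$ outside this set and $U$ large, (A.4) gives
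$$n^\kappa\big\|b_{\hat z}I[\hat z\le m-U]\big\|_2\le\eta/3+C\sum_{u\ge U}e^{\beta u-qu/2}\le2\eta/3 .$$
On $\{\hat z>m-U\}$ we have $|b_{\hat z}|\le Ae^{(\beta+1/2)U}\hat\sigma$, which is at most $\Gamma\hat\sigma/2$ for large $\Gamma$. Finally, $\hat\sigma(|\xi_{\hat z}|-\Gamma/2)_+\le2\hat\sigma\xi_{\hat z}^2/\Gamma$. By (A.5), its norm is at most $\eta n^{-\kappa}/3$ for large $\Gamma$. ∎

**Proof of Theorem 2.3.** Let $D=\lceil1/\varepsilon\rceil$, and let $\eta>0$ be small, depending only on $\varepsilon$. Take $\Gamma$ from Lemma A.4. By (A.4) and (A.5), we can choose a constant $U$ such that the event $F=\{|\hat z-m|\le U\}$ satisfies
$$\|2\Gamma n^\kappa\hat\sigma I_{F^c}\|_2\le\eta .$$
Put $G=e^{(U+1)/2}$ and $M=2\Gamma G$. On $F$ we have $1/G\le n^\kappa\hat\sigma\le G$. Below we choose a large integer multiple $\Lambda\ge3$ of $D$, and then a small $\zeta>0$ with $\zeta\log\Lambda\le\frac12$. None of these constants depends on $\beta$ or $f$.

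*Construction.* Given $n'$ observations, let $n=\lfloor n'/(D+1)\rfloor$. Put $T^*_{n'}=0$ if $n$ is below a large constant. Otherwise take a first sample of size $n$ and a disjoint second sample of size $Dn$. Compute $\hat z$, $\hat\sigma$ and $\hat\theta_n$ from the first sample, and put $\hat\alpha=\hat z/t$ and $r=\lfloor\log_2t\rfloor$.

A *candidate* is a pair $\pi=(k,\alpha)$ with $k\le k_0$,
$$\alpha\in2^{-r-3}\varepsilon\,\mathbb Z\quad\text{and}\quad|\alpha-\hat\alpha|\le\{U+2+\log(1/\varepsilon)\}/t .$$
On a sample of size $\nu$ it gives the estimate $T^\pi_\nu=T^k_{\nu,\nu^{-\alpha}}$.

For $1\le j\le\zeta t$, let $n_j=\lfloor n/\Lambda^j\rfloor$, and take $\Lambda^j/D$ disjoint blocks of size $Dn_j$ from the first sample. The *score* of $\pi$ is the maximum over $j$ of the root mean square, over these blocks, of
$$\min\left\{MG\hat\sigma,\ (n_j/n)^{(1-\hat\alpha)/2}\,|T^\pi_{Dn_j}-\hat\theta_n|\right\}. \tag{A.16}$$
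Let $\hat\pi$ minimize the score, with ties broken by a fixed rule. Compute $T^{\hat\pi}_{Dn}$ on the second sample, project it onto $[\hat\theta_n-\Gamma\hat\sigma,\hat\theta_n+\Gamma\hat\sigma]$, and take the positive part. This is $T^*_{n'}$.

We have $|T^*_{n'}-\theta|\le|\hat\theta_n-\theta|+\Gamma\hat\sigma$. The $n'$ that correspond to a given $n$ have weight at most $1/n$. So (2.5) for $T^*$ follows from Theorem 2.1 and (A.5). Since projection is a contraction, we also have
$$|T^*_{n'}-\theta|\le(|\hat\theta_n-\theta|-\Gamma\hat\sigma)_++\min\{2\Gamma\hat\sigma,\ |T^{\hat\pi}_{Dn}-\theta|\}. \tag{A.17}$$

*A good candidate.* Write $c=c(f,\beta)$ and $\alpha^*=1/(2\beta+1)$, so that $\kappa=(1-\alpha^*)/2$. On $F$ we have $|\hat\alpha-\alpha^*|\le(U+1)/t$. Hence, on $F$, all candidates lie in a non-random set $\Pi_r$. This set depends on $n$ only through $r$, and its size is bounded independently of $r$ and $\Lambda$.

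Choose $k$ and $y$ for which the upper limit in the definition of $c$ is at most $c+\eta$. Choose a grid point $\alpha$ for which $(\alpha^*-\alpha)t$ is within $\varepsilon/8$ of $\log y+\frac12\log(1+\varepsilon)$. Then $\pi^*=(k,\alpha)$ is a candidate on $F$.

For $\nu=Dn_j$, we have $|t^{-1}\log\nu-1|\le\zeta\log\Lambda+o(1)$. Since $\frac12\log(1+\varepsilon)\ge\varepsilon/4$, it follows for small $\zeta$ and large $n$ that $\nu^{\alpha^*-\alpha}\in[y,(1+\varepsilon)y]$. Therefore, for large $n$,
$$n_j^\kappa\|T^{\pi^*}_{Dn_j}-\theta\|_2\le D^{-\kappa}c+2\eta,\qquad1\le j\le\zeta t. \tag{A.18}$$

*Accuracy of the scores.* Let $n$ be large and satisfy (A.15). Let $F'$ be the event on which both of the following hold:

(i) $n_j^\kappa|\hat\theta_n-\theta|\le\eta$ for all $1\le j\le\zeta t$.

(ii) For all such $j$, all $\pi\in\Pi_r$ and $M'\in\{M,MG^2\}$, the block average of $\min\{M',n_j^\kappa|T^\pi_{Dn_j}-\theta|\}^2$ is within $\eta^2$ of its expectation.

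By (A.5), (A.15) and Chebyshev's inequality, (i) fails with probability at most $\Lambda^{-2\kappa}(\eta+C\Gamma)^2/\eta^2$. By Chebyshev's inequality again, (ii) fails with probability at most
$$2|\Pi_r|(MG^2)^4D\,\eta^{-4}\sum_{j\ge1}\Lambda^{-j}.$$
We choose $\Lambda$ so large that $F'$ fails with probability at most $\eta^2/M^2$.

On $F$, the first entry of (A.16) lies between $Mn^{-\kappa}$ and $MG^2n^{-\kappa}$. Also on $F$, for small $\zeta$ and large $n$, the factor $(n_j/n)^{(1-\hat\alpha)/2}$ is within a factor $1+\eta$ of $(n_j/n)^\kappa$. Define the non-random numbers
$$\bar R_\pi(n)=\big\|\min\{M,\ n^\kappa|T^\pi_{Dn}-\theta|\}\big\|_2 .$$
On $F\cap F'$, Minkowski's inequality and (A.18) give, for every $1\le j\le\zeta t$,
$$\frac{\bar R_{\hat\pi}(n_j)-2\eta}{1+\eta}\le n^\kappa\,\mathrm{score}(\hat\pi)\le n^\kappa\,\mathrm{score}(\pi^*)\le(1+\eta)(D^{-\kappa}c+4\eta).$$
Thus, on $F\cap F'$,
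$$\bar R_{\hat\pi}(n_j)\le c':=(1+\eta)^2(D^{-\kappa}c+4\eta)+2\eta,\qquad1\le j\le\zeta t .$$

*The risk.* Call $n$ a *surprise* for $\pi\in\Pi_r$ if $\bar R_\pi(n)>c'$ although $\bar R_\pi(n_j)\le c'$ for all $1\le j\le\zeta t$. Suppose that $n$ is not a surprise for any $\pi\in\Pi_r$. Then $\bar R_{\hat\pi}(n)\le c'$ on $F\cap F'$.

The second sample is independent of $\hat\pi$, $F$ and $F'$, and $2\Gamma n^\kappa\hat\sigma\le M$ on $F$. Split the last term of (A.17) over $F^c$, $F\setminus F'$ and $F\cap F'$. This gives
$$n^\kappa R(T^*_{n'},f)\le c'+3\eta .$$
Now $(n'/n)^\kappa\to(D+1)^\kappa$ and $(1+1/D)^\kappa\le(1+\varepsilon)^{1/2}$. So, if $\eta$ is small enough in terms of $\varepsilon$, then $(n')^\kappa R(T^*_{n'},f)\le(1+\varepsilon)c+\varepsilon$ for all such large $n$.

*Counting surprises.* For $x\in[1,\Lambda)$, consider the chain of integers $\lfloor x\Lambda^i\rfloor$, $i\ge0$. If $n$ is on the chain, its predecessors are the numbers $\lfloor n/\Lambda^j\rfloor$. Two surprises on one chain with the same $r$ and the same $\pi$ are therefore more than $\zeta2^r$ steps apart, so their logarithms differ by more than $\zeta2^r$. Both logarithms lie in $[2^r,2^{r+1})$, so there are at most $1+1/\zeta$ such surprises.

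Summing over $\pi\in\Pi_r$ and $r\le\log_2\log N$, each chain contains $O(\log\log N)$ surprises up to $N$. The set of $x$ whose chain contains a given $n$ has $dx/x$-measure $\log(1+1/n)\ge1/(2n)$. Integrating over $x$ shows that the surprises up to $N$ have weight $O(\log\log N)$, with a constant that does not depend on $\beta$ or $f$.

By Lemma A.4, the same is true of the $n$ that violate (A.15). The finitely many small $n$ add a bounded weight. This proves (2.6). ∎
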